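\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Post}{Post}

\title{Periodic Event-Triggered Reference Governor on $SO(3)$:
Sharp Orders for Domain Loss and Worst-Case Update Count under Held Commands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter studies the initial states from which a reference governor can reorient a rigid body under torque and pointing constraints, and the number of reference updates it needs. The benchmark is the viability kernel of the proportional-derivative inner loop, outside of which every governor violates a constraint. We assume that the proportional gain exceeds the torque limit, or that a bounded rate command makes up the difference. The pointing cones must satisfy an inward-pointing and a connectedness condition, both automatic for one cone. For each sampling period $T_s$, we construct an event-triggered governor with piecewise constant commands, based on an offline table. It converges safely and exponentially from the whole kernel except a subset of volume $O(T_s)$. For a fixed strictly admissible target, a state at distance $\delta\ge CT_s$ from the complement of the kernel needs $O(1/\delta)$ updates in total. Both orders are optimal among piecewise constant commands: every such governor with period $T_s\le1$ loses a volume of order $T_s$, and some states need order $1/\delta$ updates under any triggering rule.
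\end{abstract}

\section{INTRODUCTION}
A rigid body that receives a reorientation command is often already rotating. If its torque is limited and an instrument must be kept out of a forbidden cone, some initial rates make a violation unavoidable. A constrained attitude controller should succeed from as many of the remaining states as possible.

Model Predictive Control on $SO(3)$ treats such constraints by online optimization \cite{kalabic}. Reference governors instead supervise a fixed inner loop. The Explicit Reference Governor (ERG) \cite{garone} does so through sublevel sets of a Lyapunov function, and attitude versions are available on quaternions \cite{nicotra} and on $SO(3)$ \cite{nakano23}. Such sets have also been chained by graph search \cite{weiss}, and larger safe sets have recently been obtained by combining backup controllers \cite{ong}. These results certify subsets of the viability kernel \cite{aubin} without bounding the part that is lost.

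The closest work is the Periodic Event-Triggered ERG of Nakano, Suzuki, Ohashi, Chikami, and Otabe \cite{source}. For one cone, their Theorems 1 and 2 give safety and exponential convergence under two hypotheses: the initial attitude lies in the basin of a navigation field, and the initial kinetic energy is below a Lyapunov threshold. The second hypothesis excludes many states that could be saved, however small the sampling period $T_s$ is. In addition, their reference moves continuously during triggered intervals, and these intervals never cease.

We propose a different update law, in which the command is constant between finitely many events. It handles every initial state covered by \cite{source}, for every $T_s$. Under the gain condition of Assumption~\ref{as:gain}, which the example of \cite{source} meets with its inner loop unchanged, it misses only a volume $O(T_s)$ of the viability kernel. A state at depth $\delta\ge CT_s$ in the kernel is brought to a fixed target with $O(1/\delta)$ commands, all issued within a time logarithmic in $1/\delta$. We then prove that piecewise constant commands cannot improve the order of the lost volume or of the worst-case number of commands. Several cones are allowed under Assumption~\ref{as:cone}.

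The key step deforms an arbitrary safe motion into a braking motion whose margins grow exponentially, so that commands can be held for longer and longer. It builds on time scaling \cite{hollerbach}. La Rocca et al.\ \cite{vboc} used time scaling to show that viability kernels of manipulators are star-shaped in the velocity, while assuming that viable states can be stopped. Our table is a backward grid iteration of a standard type \cite{saintpierre,reissig}, with inter-sample tightening as in \cite{kaynama} and state-dependent holding times as in self-triggered control \cite{anta}. Related iterations are known to succeed when a specification can be met robustly \cite{liliu}. Our final reference steps adapt the discrete-time ERG of \cite{momani}. The contribution here is the braking estimate, the holding schedule derived from it, and the matching lower bounds.

\subsection*{Notation and Preliminaries:}
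We write $\hat xy=x\times y$, denote the inverse of the hat map by $\vee$, and set $\sk(A)=(A-A^\T)/2$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The rotation angle $\vartheta(R,R')$ of $R^\T R'$ is the geodesic distance on $SO(3)$. States $x=(R,\omega)$ belong to $X=SO(3)\times\R^3$, with the metric $d(x,x')=\vartheta(R,R')+\|\omega-\omega'\|$ and the product $\vol$ of Haar and Lebesgue measure. For $r>0$, let $\ell(r)=\log(2+1/r)$.

If $\tilde R=R\exp\hat\xi$, the body velocities of the two curves satisfy
\begin{equation}\label{eq:rel}
\tilde\omega=\exp(-\hat\xi)\,\omega+E(\xi)\dot\xi,
\end{equation}
where $E$ is smooth, invertible for $\|\xi\|\le1$, and $E(0)=I_3$.

Positive constants $c$, $C$, and those implied by $O(\cdot)$ may change between occurrences. They depend only on the \emph{data}: the inertia, the constraints, and the parameters $k_p,k_d,w,\Gamma_d,c_\Gamma$ introduced below. They do not depend on $T_s$, the target, or the initial state.

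\section{PROBLEM STATEMENT}
Consider a fully actuated rigid body with inertia $J=J^\T>0$,
\begin{equation}\label{eq:sys}
\dot R=R\hat\omega,\qquad J\dot\omega=(J\omega)\times\omega+\tau .
\end{equation}
A \emph{motion} is a solution of \eqref{eq:sys} with a bounded measurable torque. The constraints are
\begin{equation}\label{eq:con}
\|\tau\|\le\tau_{\max},\qquad a_{c,i}^\T Ra_{b,i}\ge\cos\theta_i
\end{equation}
for finitely many $i\ge1$, with unit vectors $a_{c,i},a_{b,i}$ and $\theta_i\in(0,\pi)$. Define the \emph{clearance}
\[
\beta=\min_i\beta_i,\qquad \beta_i(R)=\theta_i-\arccos(a_{c,i}^\T Ra_{b,i}).
\]
It is $1$-Lipschitz, and the pointing constraints read $\beta(R)\ge0$.

\begin{assum}\label{as:cone}
The set $\{\beta>0\}$ is nonempty and connected. Whenever $\beta(R)=0$, some $\nu\in\R^3$ satisfies $\nu^\T(a_{b,i}\times R^\T a_{c,i})>0$ for all $i$ with $\beta_i(R)=0$.
\end{assum}

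The second condition says that the body velocity $\nu$ increases all active clearances. Both conditions hold for a single cone, which is the setting of \cite{source}.

Given a constant $R_d$ with $\beta(R_d)>0$, the objective is to achieve $x(t)\to(R_d,0)$ while satisfying \eqref{eq:con} for all $t\ge0$. The governor may read the state and change its command only at multiples of $T_s$. The model and the measurements are exact.

\section{CONTROL ARCHITECTURE}
\subsection{Attitude Stabilization Controller}
The inner loop is the continuous-time law
\begin{equation}\label{eq:pd}
\tau=k_p\sk(R^\T R_g)^\vee-k_d(\omega-\omega_g),\qquad k_p,k_d>0.
\end{equation}
A \emph{command} is a pair $(R_g,\omega_g)$ with $\|\omega_g\|\le w$, where $w\ge0$ is fixed. The choice $w=0$ gives the loop of \cite{source}.

\begin{assum}\label{as:gain}
$\varrho:=k_p+k_dw>\tau_{\max}$.
\end{assum}

Every command gives $\|\tau+k_d\omega\|\le\varrho$. Conversely, suppose that $y=(u+k_d\omega)/\varrho$ has norm at most one. Then
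\begin{equation}\label{eq:cmd}
R_g=R\exp\Big(\frac{\arcsin\|y\|}{\|y\|}\,\hat y\Big),\qquad \omega_g=wy
\end{equation}
produces $\tau=u$ at the state $(R,\omega)$, where $R_g=R$ if $y=0$.

For a constant command $(R_g,0)$, the function
\[
V=\tfrac12\omega^\T J\omega+k_p\big(1-\cos\vartheta(R,R_g)\big)
\]
satisfies $\dot V=-k_d\|\omega\|^2$. Its second term equals $k_p\|R-R_g\|^2/4$. The undesired equilibria have $V=2k_p$, so by LaSalle's principle $(R_g,0)$ attracts the compact set $\{V\le k_p(1-\cos\theta_1)\}$. The linearization $J\ddot\xi+k_d\dot\xi+k_p\xi=0$ is Hurwitz. By compactness and left invariance, there are $C_V,c_V>0$, independent of $R_g$, such that on this set
\begin{equation}\label{eq:decay}
V(t)\le C_Ve^{-2c_Vt}V(0).
\end{equation}

\subsection{Viable States}
For $\varepsilon\in\R$, define the convex set
\[
U_\varepsilon=\{(\omega,\tau):\|\tau\|\le\tau_{\max}-\varepsilon,\ \|\tau+k_d\omega\|\le\varrho-\varepsilon\}.
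\]
A motion has \emph{margin} $\varepsilon$ at a given time if $\beta(R)\ge\varepsilon$ and $(\omega,\tau)\in U_\varepsilon$. It is \emph{admissible} if it has margin $0$ almost everywhere. The \emph{viability kernel} $\cK$ consists of the initial states of admissible motions on $[0,\infty)$. By \eqref{eq:cmd}, these are exactly the states from which some measurable command signal satisfies \eqref{eq:con} forever.

Admissible motions remain in
\[
X_\Omega=\{x:\|\omega\|\le\Omega\},\qquad \Omega=(\varrho+\tau_{\max})/k_d,
\]
and have uniformly bounded $\dot\omega$. The Arzel\`a--Ascoli theorem, weak compactness of the torques, and convexity of $U_0$ show that $\cK$ is compact. We call
\[
\dep(x)=d(x,X\setminus\cK)
\]
the \emph{depth} of $x$. On $\cK$ we have $\dep(x)\le\min\{\Omega,\beta(R)\}$.

The next result shows that, on any given bounded set of states, $\cK$ is also the limit for arbitrary controllers once $\varrho$ is large enough.

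\begin{prop}\label{prop:all}
Under Assumption~\ref{as:gain}, let $\|J\omega_0\|\le H:=\lambda_{\min}(J)(\varrho-\tau_{\max})/k_d$. If some motion from $(R_0,\omega_0)$ satisfies \eqref{eq:con} forever, then $(R_0,\omega_0)\in\cK$.
\end{prop}
\begin{proof}
Parametrize that motion by $s$. Put $f=\|J\omega\|$, $f^*(s)=\max\{H,\max_{[0,s]}f\}$, and $\lambda=H/f^*$. Traverse the same attitude curve with $\dot s=\lambda(s)$. The initial state is unchanged, and
\[
\tilde\omega=\lambda\omega,\qquad \tilde\tau=\lambda^2\tau+\lambda\lambda'J\omega .
\]
For almost every $s$, either $\lambda'=0$, or $f^*=f$ and $\lambda'=-\lambda f'/f$ with $f'=\tau^\T J\omega/f$. In the second case $\tilde\tau$ is the component of $\lambda^2\tau$ orthogonal to $J\omega$. Thus $\|\tilde\tau\|\le\tau_{\max}$ in both cases. Since $\|J\tilde\omega\|\le H$, we also have $\|\tilde\tau+k_d\tilde\omega\|\le\varrho$.
\end{proof}

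\subsection{Explicit Reference Governor (ERG)}
\subsubsection{Dynamic Safety Margin}
Fix $\Gamma_d>0$ such that $V\le\Gamma_d$ and $\omega_g=0$ imply $\|\tau\|\le\tau_{\max}$. With $\beta_+=\max\{\beta,0\}$, set
\begin{gather*}
\Gamma(R_g)=\min\{\Gamma_d,\ k_p(1-\cos\beta_+(R_g))\},\\
\Delta=\big(\sqrt{\Gamma(R_g)}-\sqrt V\big)/\sqrt{2k_p}.
\end{gather*}
If $\beta(R_g)>0$, $\omega_g=0$, and $V\le\Gamma(R_g)$, then $\vartheta(R,R_g)\le\beta(R_g)$, and \eqref{eq:con} holds. No level above $k_p(1-\cos\beta(R_g))$ guarantees the pointing constraints. Hence, for the same $\Gamma_d$, all initial states of \cite[Theorem 1]{source} belong to
\[
\cL=\{x:\beta(R)>0,\ \Lambda(x)\ge0\}\subset\cK,
\]
where $\Lambda(x)=\sqrt{\Gamma(R)}-\sqrt{\omega^\T J\omega/2}$.

Since $1-\cos\vartheta=2\sin^2(\vartheta/2)$, both $\sqrt\Gamma$ and $\sqrt V$ are Lipschitz in $R_g$ with constant $\sqrt{k_p/2}$. Therefore $\Delta$ is $1$-Lipschitz in $R_g$, and $\Delta\le\beta_+(R_g)/2$. Let $C_\Lambda$ be a Lipschitz constant of $\Lambda$.

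\subsubsection{Navigation Path}
The reference follows a path instead of a gradient field, so no attitude of positive clearance has to be excluded.

\begin{lem}\label{lem:path}
Let Assumption~\ref{as:cone} hold.

(a) There are $b_0\in(0,1]$ and a smooth $\nu:SO(3)\to\R^3$ such that the flow $\Psi_t$ of $\dot R=R\hat\nu(R)$ satisfies $\beta(\Psi_t(R))\ge\min\{\beta(R)+t,b_0\}$ whenever $\beta(R)\ge0$ and $t\ge0$.

(b) Any $R,R_d\in\{\beta>0\}$ are joined by a unit-speed path $p:[0,s_f]\to\{\beta>0\}$ with
\begin{equation}\label{eq:path}
\int_0^{s_f}\frac{ds}{\beta(p(s))}\le C\big(\ell(\beta(R))+\ell(\beta(R_d))\big).
\end{equation}
\end{lem}
\begin{proof}
Each vector in Assumption~\ref{as:cone} remains valid near its base point, where no further constraint becomes active. A partition of unity gives a smooth $\nu$ that increases every active $\beta_i$ on $\{\beta=0\}$. By compactness and rescaling, there is $b_0$ such that this derivative is at least $1$ wherever $\beta_i=\beta\in[-b_0,b_0]$. The Lipschitz function $t\mapsto\beta(\Psi_t(R))$ thus has derivative at least $1$ at almost all times when its value is in that interval. This proves (a).

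For (b), follow $\Psi_t$ for time $b_0$ from both endpoints. By (a), these two arcs obey the bound \eqref{eq:path} and end in $\{\beta\ge b_0\}$. Fix a finite $b_0/2$-net of this compact set, and fix a piecewise smooth path in $\{\beta>0\}$ between each pair of net points. Joining the arcs by two short geodesics and one fixed path adds at most $C$ to the integral.
\end{proof}

For one cone, $p$ can be taken in closed form: swing $Ra_{b,1}$ along a great circle to $a_{c,1}$, rotate about that axis, and swing out to $R_d$. The integral is then at most $\log(\theta_1/\beta(R))+\pi/\theta_1+\log(\theta_1/\beta(R_d))$.

\section{PERIODIC EVENT-TRIGGERED GOVERNOR WITH HELD COMMANDS}
\subsection{Proposed Update Mechanism}
The governor has a recovery mode, which brings the state into $\cL$, and a navigation mode. An initial state in $\cL$ goes directly to navigation.

\emph{Navigation mode.} On entry, set $(R_g,\omega_g)=(R,0)$ and $s=0$, and take a path $p$ from $R$ to $R_d$ satisfying \eqref{eq:path}. At each later sampling instant with $s<s_f$, test the event condition of \cite{source},
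\begin{equation}\label{eq:event}
\Gamma(R_g)-c_\Gamma V\ge0,\qquad c_\Gamma>1.
\end{equation}
If it fails, keep the command. If it holds, update
\begin{equation}\label{eq:step}
s\leftarrow\min\{s+\Delta,s_f\},\qquad R_g\leftarrow p(s).
\end{equation}

\emph{Recovery mode.} This mode uses a table that does not depend on $R_d$. Define the Euler step
\[
F_h(x,u)=\big(R\exp(h\hat\omega),\ \omega+hJ^{-1}((J\omega)\times\omega+u)\big).
\]
Let $0<h\le1$, let $x$ and $q=(R_q,\omega_q)$ be points of $X_\Omega$ with $d(x,q)\le h^2$, and let $\|u+k_d\omega\|\le\varrho$. There is $C_0\ge k_d$, depending only on the data, such that holding \eqref{eq:cmd} from $x$ gives, for $t\in[0,h]$,
\begin{equation}\label{eq:hold}
\begin{gathered}
\|\tau(t)-u\|\le C_0h,\qquad \vartheta(R(t),R_q)\le C_0h,\\
d(x(h),F_h(q,u))\le(C_0-1)h^2 .
\end{gathered}
\end{equation}
Indeed, the kinetic energy has derivative $\omega^\T\tau\le\varrho^2/(4k_d)$. Thus $\omega$, $\dot\omega$, and $\dot\tau$ are uniformly bounded on $[0,1]$, and Taylor's formula applies.

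Choose a finite $T_s^2$-net $G$ of $X_\Omega$ and a finite $T_s$-net $\mathcal U$ of $\{\|u\|\le\tau_{\max}\}$. Write $[x]$ for a nearest point of $G$, with a fixed rule for ties. Call $(q,u,h)$ \emph{safe} if $\beta(R_q)\ge C_0h$ and $(\omega_q,u)\in U_{C_0h}$, and put
\[
\Post(q,u,h)=\{q'\in G:d(q',F_h(q,u))\le C_0h^2\}.
\]

The table involves constants $\gamma,\Lambda_*>0$ and an integer $n_0\ge1/\gamma$. They depend only on the data and are fixed in Lemmas~\ref{lem:brake} and~\ref{lem:table}. The holding times follow the harmonic schedule
\begin{equation}\label{eq:sched}
h_n=T_s\Big\lfloor\frac{1}{\gamma(n+n_0)T_s}\Big\rfloor,\qquad 1\le n\le N_s,
\end{equation}
where $N_s=\max\{0,\lfloor1/(\gamma T_s)\rfloor-n_0\}$. They are nonincreasing multiples of $T_s$ in $[T_s,1]$.

Let $W_0=\{q\in G:\Lambda(q)\ge\Lambda_*+C_\Lambda T_s^2\}$. For $n=1,\dots,N_s$, form $W_n$ by adding to $W_{n-1}$ every $q\in G$ for which some $u\in\mathcal U$ satisfies
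\begin{equation}\label{eq:W}
(q,u,h_n)\text{ is safe},\qquad \Post(q,u,h_n)\subset W_{n-1}.
\end{equation}
The \emph{rank} of $q$ is the least $n$ with $q\in W_n$. For each point of positive rank $n$, the table stores $n$ and one such $u$.

Online, the governor looks up $[x]$. If its rank is $0$, navigation starts. If its rank is $n\ge1$, the command \eqref{eq:cmd}, evaluated at $x$ with the stored $u$, is held for time $h_n$, and the lookup is repeated. The domain of the governor is
\[
\cD=\cL\cup\{x\in X_\Omega:[x]\in W_{N_s}\}.
\]

\subsection{Stability Analysis}
Assumptions~\ref{as:cone} and~\ref{as:gain} are in force from here on. An admissible motion may touch the cones and use full torque forever. We first show that, after a small change of its initial state, it can be turned into a braking motion with growing margin.

\begin{lem}\label{lem:brake}
There are constants $\kappa\ge1$ and $\gamma,\Lambda_*>0$, and diffeomorphisms $\Phi_\varepsilon$ of $X$ for $0<\varepsilon<1/\kappa$, with the following properties.

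(a) From each point of $\Phi_\varepsilon(\cK)$ starts a motion of duration $\gamma^{-1}\log(1/(\kappa\varepsilon))$ that has margin $\varepsilon e^{\gamma t}$ at almost every time $t$ and ends at a state with $\Lambda\ge2\Lambda_*$.

(b) $\Phi_\varepsilon(\cK)\subset\cK$ and $\vol(\cK\setminus\Phi_\varepsilon(\cK))\le C\varepsilon$.

(c) If $0<\varepsilon\le c\dep(x)$, then $\varepsilon<1/\kappa$ and $x\in\Phi_\varepsilon(\cK)$.
\end{lem}
\begin{proof}
Put $\mu=\min\{\tau_{\max},\varrho-\tau_{\max}\}>0$. If $(\omega,\tau)\in U_0$ and $\lambda\in[0,1]$, then $\|\lambda^2\tau\|\le\lambda\tau_{\max}$ and
\begin{align*}
\|\lambda^2\tau+k_d\lambda\omega\|&=\|\lambda(\tau+k_d\omega)-\lambda(1-\lambda)\tau\|\\
&\le\lambda\varrho+(1-\lambda)\tau_{\max}.
\end{align*}
Consequently,
\begin{equation}\label{eq:slow}
(\lambda\omega,\lambda^2\tau)\in U_{\mu(1-\lambda)}.
\end{equation}

Let $\kappa\ge1/b_0$ and $0<\gamma\le1/\kappa$. Given an admissible motion $(R(s),\omega(s))$, $s\ge0$, with torque $\tau(s)$, define
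\begin{gather*}
\varepsilon(t)=\varepsilon e^{\gamma t},\quad \lambda(t)=1-\kappa\varepsilon(t),\quad s(t)=\int_0^t\lambda,\\
\bar R(t)=\Psi_{\varepsilon(t)}\big(R(s(t))\big),
\end{gather*}
until $\varepsilon(t)=1/\kappa$. Lemma~\ref{lem:path}(a) gives $\beta(\bar R(t))\ge\varepsilon(t)$.

Let $M_\varepsilon(R)$ be the invertible matrix by which the differential of $\Psi_\varepsilon$ acts on body velocities. It is smooth and $M_0\equiv I_3$. Hence, for $\varepsilon\le1$, both $M_\varepsilon-I_3$ and $\partial_RM_\varepsilon$ are $O(\varepsilon)$, while $\partial_\varepsilon M_\varepsilon$ is bounded. The body velocity of $\bar R$ is
\begin{equation}\label{eq:barw}
\bar\omega=\lambda M_{\varepsilon(t)}(R)\,\omega+\gamma\varepsilon(t)\,\nu(\bar R).
\end{equation}
Differentiate this identity, using $|\dot\lambda|\le\varepsilon(t)$, $\dot\varepsilon(t)\le\varepsilon(t)$, and the bounds on $\omega$ and $d\omega/ds$. We obtain
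\[
\bar\omega=\lambda\omega+O(\varepsilon(t)),\qquad
\dot{\bar\omega}=\lambda^2\frac{d\omega}{ds}+O(\varepsilon(t)).
\]
The gyroscopic term is quadratic, so the torque $\bar\tau$ of the new motion satisfies
\[
\|\bar\tau-\lambda^2\tau\|+k_d\|\bar\omega-\lambda\omega\|\le C_1\varepsilon(t),
\]
where $C_1$ is independent of $\kappa$ and $\gamma$. Fix $\kappa=\max\{1/b_0,(C_1+1)/\mu\}$. Since $1-\lambda=\kappa\varepsilon(t)$, \eqref{eq:slow} yields $(\bar\omega,\bar\tau)\in U_{\varepsilon(t)}$.

At the final time, $\beta(\bar R)\ge1/\kappa$ and $\bar\omega=\gamma\nu(\bar R)/\kappa$. Set
\[
4\Lambda_*=\min\big\{\sqrt{\Gamma_d},\ \sqrt{2k_p}\sin(1/(2\kappa))\big\},
\]
and fix $\gamma$ so small that the final velocity always satisfies $\sqrt{\bar\omega^\T J\bar\omega/2}\le2\Lambda_*$. By \eqref{eq:barw}, this proves (a) for
\[
\Phi_\varepsilon(R,\omega)=\big(\Psi_\varepsilon(R),\,(1-\kappa\varepsilon)M_\varepsilon(R)\omega+\gamma\varepsilon\nu(\Psi_\varepsilon(R))\big).
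\]
This map is a diffeomorphism, because $\Psi_\varepsilon$ is one and the second component is an invertible affine function of $\omega$.

The motion in (a) is admissible and ends in $\cL\subset\cK$, so $\Phi_\varepsilon(\cK)\subset\cK$. The map $\Phi_\varepsilon$ is smooth in $(\varepsilon,x)$ and is the identity at $\varepsilon=0$. Its Jacobian is therefore at least $1-C\varepsilon$ on $\cK$, which gives (b).

Likewise, $d(\Phi_\varepsilon^{-1}(x),x)\le C\varepsilon$ for $x\in\cK$ and $\varepsilon\le1/(2\kappa)$. Since $\dep\le\Omega$, a small $c$ in (c) ensures both $\varepsilon\le1/(2\kappa)$ and $C\varepsilon<\dep(x)$. Then $\Phi_\varepsilon^{-1}(x)\in\cK$.
\end{proof}

The schedule \eqref{eq:sched} is matched to this growth. For $0\le n\le N_s$, put $S_n=h_1+\dots+h_n$ and $\varepsilon_n=e^{-\gamma S_n}/\kappa$. The floors change $S_n$ by at most $nT_s\le1/\gamma$. Comparing the harmonic sum with an integral gives
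\begin{equation}\label{eq:epsn}
\frac{n_0}{\kappa(n+n_0)}\le\varepsilon_n\le\frac{e\,(n_0+1)}{\kappa(n+n_0+1)}.
\end{equation}
In particular, for $n\ge1$,
\begin{equation}\label{eq:small}
h_n\le\frac{1}{\gamma n_0},\qquad \frac{h_n}{\varepsilon_n}\le\frac{\kappa}{\gamma n_0}.
\end{equation}

\begin{lem}\label{lem:table}
If $n_0$ is large enough, depending only on the data, then $[x]\in W_N$ for all $1\le N\le N_s$ and $x\in\Phi_{\varepsilon_N}(\cK)$.
\end{lem}
\begin{proof}
No constant in this proof depends on $n_0$. By \eqref{eq:small}, we may therefore take $h_n$ and $h_n/\varepsilon_n$ as small as these constants require.

The motion of Lemma~\ref{lem:brake}(a) from $x$ has duration $S_N$. Let $\bar x_n=(\bar R_n,\bar\omega_n)$ be its state at time $S_N-S_n$. Then $\bar x_N=x$, $\beta(\bar R_n)\ge\varepsilon_n$, and $\Lambda(\bar x_0)\ge2\Lambda_*$. For $n\ge1$, write $h=h_n$ and let $\bar u_n$ be the mean torque between $\bar x_n$ and $\bar x_{n-1}$. Convexity of $U_{\varepsilon_n}$ and boundedness of the acceleration give
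\begin{equation}\label{eq:nom}
(\bar\omega_n,\bar u_n)\in U_{\varepsilon_n-Ch},\quad
d(\bar x_{n-1},F_h(\bar x_n,\bar u_n))\le Ch^2 .
\end{equation}

Consider $q=(\bar R_n\exp\hat\xi,\bar\omega_n+\eta)\in G$ with $\|\xi\|\le1$, and $u\in\mathcal U$ within $T_s\le h$ of some $u^*$. Let $(\xi',\eta')$ be the corresponding coordinates of $q'\in\Post(q,u,h)$ relative to $\bar x_{n-1}$. There is $L\ge1$, depending only on the data, such that
\begin{equation}\label{eq:err}
\begin{aligned}
\|\xi'-\xi-h\eta\|&\le Lh(\|\xi\|+h),\\
\|\eta'-\eta-hJ^{-1}(u^*-\bar u_n)\|&\le Lh(\|\eta\|+h).
\end{aligned}
\end{equation}
For the first line, \eqref{eq:nom} and the definition of $\Post$ show that $\xi'$ differs by $O(h^2)$ from
\[
\big(\log(\exp(-h\hat{\bar\omega}_n)\exp(\hat\xi)\exp(h\hat\omega_q))\big)^\vee .
\]
This expression is smooth in all its arguments. At $h=0$ its value is $\xi$ and its $h$-derivative is $\eta+O(\|\xi\|)$. The second line of \eqref{eq:err} holds because the gyroscopic term is Lipschitz on $X_\Omega$.

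Now set
\begin{gather*}
g_1=L+2,\qquad g_2=1+(L+g_1)(1+g_1)+g_1L,\\
z=\eta+g_1\xi,\qquad r_n=(1+g_1)Lh_n,\qquad r_0=r_1 .
\end{gather*}
Let $B_n$ be the set of grid points whose coordinates relative to $\bar x_n$ satisfy $\|\xi\|,\|z\|\le r_n$. For $q\in B_n$ and $n\ge1$, choose $u^*=\bar u_n-g_2Jz$. Then $d(q,\bar x_n)$ and $\|u^*-\bar u_n\|$ are $O(h)$. By \eqref{eq:nom} and the smallness of $h/\varepsilon_n$, we have $\|u^*\|\le\tau_{\max}$, so some $u\in\mathcal U$ lies within $T_s$ of $u^*$. For the same reason, $(q,u,h)$ is safe.

Using $\|\eta\|\le(1+g_1)r_n$ and $g_1h\le g_2h\le1$ in \eqref{eq:err}, we find
\begin{align*}
\|\xi'\|&\le(1-g_1h+h+Lh)r_n+Lh^2\\
&=(1-h)r_n+Lh^2\le r_n,\\
\|z'\|&\le(1-g_2h)r_n+(g_2-1)hr_n+(1+g_1)Lh^2\\
&=r_n .
\end{align*}
As $r_n\le r_{n-1}$, this proves $\Post(q,u,h)\subset B_{n-1}$.

Points of $B_0$ are within $O(h_1)$ of $\bar x_0$, and $T_s\le h_1$. Thus $B_0\subset W_0$ when $h_1$ is small. Induction in \eqref{eq:W} gives $B_n\subset W_n$ for all $n\le N$. Finally, $d([x],\bar x_N)\le T_s^2\le h_N$ implies $[x]\in B_N$.
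\end{proof}

With these choices of $\gamma$, $\Lambda_*$, and $n_0$, we obtain the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:cone} and~\ref{as:gain} hold. There is $C_*>0$, depending only on the data, such that the following is true for every $T_s>0$ and every constant $R_d$ with $\beta(R_d)>0$. For each $x_0\in\cD$, the closed loop has a unique global solution, and:

(i) the constraints \eqref{eq:con} hold for all $t\ge0$;

(ii) only finitely many commands are issued, and the last one is $(R_d,0)$;

(iii) $R(t)\to R_d$ and $\omega(t)\to0$.

\noindent Furthermore:

(iv) the domain satisfies $\vol(\cK\setminus\cD)\le CT_s$ and
\[
\cL\cup\{x:\dep(x)\ge C_*T_s\}\subset\cD\subset\cK;
\]

(v) if $\delta=\dep(x_0)\ge C_*T_s$, then at most $C(1/\delta+\ell(\beta(R_d)))$ commands are issued, the last at a time $t_f\le C(\ell(\delta)+\ell(\beta(R_d)))$.
\end{thm}
\begin{proof}
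Between samples the closed loop is a smooth differential equation, and its kinetic energy grows at most linearly. Hence the solution exists and is unique as long as the update rule is defined.

We first treat recovery. Suppose that $x\in X_\Omega$ and $q=[x]$ has rank $n\ge1$, with stored torque $u$. Safety of $(q,u,h_n)$ and $C_0\ge k_d$ give $\|u+k_d\omega\|\le\varrho$, so \eqref{eq:cmd} is defined. By \eqref{eq:hold}, the constraints hold throughout the holding interval. Thus $x(h_n)\in X_\Omega$, and \eqref{eq:hold} also gives
\[
[x(h_n)]\in\Post(q,u,h_n)\subset W_{n-1}.
\]
The rank therefore decreases strictly. Recovery ends after at most $n$ commands and time $S_n$, at a state with $\Lambda\ge\Lambda_*$. This state belongs to $\cL$ and has clearance at least $c$.

We next treat navigation, entered at an attitude $R_{\rm in}$. On entry, $\beta(R_g)>0$ and $V\le\Gamma(R_g)$. Both properties persist between updates because $\dot V\le0$. An update moves $R_g$ by at most $\Delta\le\beta(R_g)/2$, and $\Delta$ is $1$-Lipschitz in $R_g$, so updates preserve them too. This proves (i).

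By \eqref{eq:decay}, condition \eqref{eq:event} holds within time $C+T_s$ of the preceding command. When it holds,
\[
\Delta\ge(1-c_\Gamma^{-1/2})\sqrt{\Gamma(R_g)/(2k_p)}\ge c\,\beta(R_g).
\]
Along the arc traversed in this update, $\beta\le\frac32\beta(R_g)$. Each update except the last thus contributes at least a fixed positive amount to the integral in \eqref{eq:path}. Hence $R_g$ reaches $R_d$ after at most
\begin{equation}\label{eq:navcount}
C\big(\ell(\beta(R_{\rm in}))+\ell(\beta(R_d))\big)
\end{equation}
navigation commands. This proves (ii), and \eqref{eq:decay} gives (iii).

We turn to (iv). The inclusion $\cL\subset\cD$ holds by definition, and (i) gives $\cD\subset\cK$. If $N_s\ge1$, then Lemmas~\ref{lem:brake}(b) and~\ref{lem:table} and \eqref{eq:epsn} give
\[
\vol(\cK\setminus\cD)\le C\varepsilon_{N_s}\le\frac{C}{N_s+n_0+1}\le CT_s .
\]
If $N_s=0$, then $T_s>1/(\gamma(n_0+1))$, and the bound follows from $\vol(\cK)<\infty$.

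Let $\delta=\dep(x_0)>0$. By \eqref{eq:epsn} and Lemma~\ref{lem:brake}(c), there is $C_2$ such that $N=\lceil C_2/\delta\rceil$ gives $x_0\in\Phi_{\varepsilon_N}(\cK)$, provided that $N\le N_s$. Since $\delta\le\Omega$, we can choose $C_*$ with $\gamma(N+n_0)\le C_*/\delta$. Then $\delta\ge C_*T_s$ implies $N\le N_s$, and Lemma~\ref{lem:table} gives $[x_0]\in W_N$. This completes (iv).

It remains to prove (v). If $x_0\notin\cL$, recovery uses at most $N\le C/\delta$ commands. By \eqref{eq:epsn} it lasts at most $S_N\le\gamma^{-1}\log(1+N/n_0)\le C\ell(\delta)$, and it ends with $\beta(R_{\rm in})\ge c$. If $x_0\in\cL$, there is no recovery and $\beta(R_{\rm in})\ge\delta$. In both cases \eqref{eq:navcount} is at most $C(\ell(\delta)+\ell(\beta(R_d)))$. Since $\ell(\delta)\le C/\delta$ and $T_s\le\Omega/C_*$, both bounds follow.
\end{proof}

For $x_0\in\cL$, the proof of (i)--(iii) uses neither the table nor Assumption~\ref{as:gain}. The initial states of \cite{source} are therefore covered for all gains, with $w=0$. By (iv), every interior point of $\cK$ is covered once $T_s$ is small enough. We make no such claim for all boundary points.

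\subsection{Exponential Convergence}
\begin{thm}\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, let $x_0\in\cD$ and let $t_f$ be the time of the last command. Then, for $t\ge0$,
\[
\|R-R_d\|+\|\omega\|+\|R_g-R_d\|\le Ce^{c_Vt_f}e^{-c_Vt}.
\]
If $\delta=\dep(x_0)\ge C_*T_s$, then $e^{c_Vt_f}\le C(\delta\,\beta(R_d))^{-C}$.
\end{thm}
\begin{proof}
For $t\ge t_f$ we have $R_g=R_d$ and $V\le\Gamma(R_d)$, so \eqref{eq:decay} applies. For $t<t_f$ the left-hand side is at most $C$, since $x(t)\in X_\Omega$. The last claim follows from Theorem~\ref{thm:main}(v), because $\delta\le\Omega$ and $\beta(R_d)<\pi$.
\end{proof}

\subsection{Optimality}
The following bounds apply to every piecewise constant command signal for \eqref{eq:pd}, however its values and switching times are computed. They hold even if only safety is required.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{as:cone} and~\ref{as:gain} hold. There are $c,\delta_0>0$, depending only on the data, with the following properties.

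(i) For every $\delta\in(0,\delta_0]$, there is a state of depth $\delta$ from which every piecewise constant command signal satisfying \eqref{eq:con} for all time has at least $c/\delta$ pieces.

(ii) For every $T_s\in(0,1]$, there is a subset of $\cK$ of volume at least $cT_s$ from which every command signal that changes only at multiples of $T_s$ leads to a violation of \eqref{eq:con}.
\end{thm}
\begin{proof}
At low speed, a held command cannot sustain full torque. We show that the unused torque would suffice to save nearby states as well.

While a command is held, \eqref{eq:sys} and \eqref{eq:pd} give
\[
\dot\tau=-k_dJ^{-1}\tau+\zeta,\qquad \|\zeta\|\le C_3\|\omega\|\quad\text{for }\|\omega\|\le1,
\]
uniformly in the command. Put $\alpha=k_d/\lambda_{\max}(J)$, and fix $\omega_*\in(0,1]$ with $C_3\omega_*\le\alpha\tau_{\max}/2$ and $2k_d\omega_*\le\varrho-\tau_{\max}$.

Since $\beta$ takes both signs, some $R$ has $\beta(R)=0$. The state $(R,-s\nu(R))$ is outside $\cK$ for every $s>0$. As $\cK$ is closed, Lemma~\ref{lem:path}(a) provides a nearby state $(R_1,\omega_1)\notin\cK$ with $\beta(R_1)=2b>0$ and $0<\|\omega_1\|<\omega_*/2$. Let
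\[
Z=\{x:\beta(R)>b,\ \|\omega\|<\omega_*/2\}.
\]
Choose $0<t_*\le\min\{1,1/\alpha\}$ so that admissible motions from $Z$ satisfy $\beta\ge b/2$ and $\|\omega\|\le\omega_*$ on $[0,t_*]$. We will reduce $t_*$ once more, depending only on the data.

Suppose that a command signal with at most $N$ constant pieces on $[0,t_*]$ satisfies \eqref{eq:con} forever from $x_0\in Z$. We claim that
\begin{equation}\label{eq:claim}
\dep(x_0)\ge c/N .
\end{equation}

Let $\sigma(t)$ be the starting time of the piece containing $t\in[0,t_*]$. Variation of constants gives
\[
\|\tau(t)\|\le\tfrac12\tau_{\max}\big(1+e^{-\alpha(t-\sigma(t))}\big)\le\tau_{\max}-m(t),
\]
where $m(t)=\alpha\tau_{\max}(t-\sigma(t))/4$. Each of the intervals $I_1=[0,t_*/3]$ and $I_2=[2t_*/3,t_*]$ is divided into at most $N$ pieces. By the Cauchy--Schwarz inequality, their squared lengths sum to at least $t_*^2/(9N)$. Hence
\[
\int_{I_j}m\,dt\ge\frac{c_1}{N},\qquad c_1=\frac{\alpha\tau_{\max}t_*^2}{72}.
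\]
Let $m_j$ equal $m/\int_{I_j}m\,dt$ on $I_j$ and zero elsewhere. For $v=(v_1,v_2)\in\R^6$, set
\[
\tilde\tau=\tau+J(m_1v_1+m_2v_2).
\]
Then $\|\tilde\tau\|\le\tau_{\max}$ whenever $\|Jv_1\|,\|Jv_2\|\le c_1/N$.

Apply $\tilde\tau$ from a state $\tilde x_0$ near $x_0$. Write the resulting motion as $(R\exp\hat\xi,\omega+\eta)$ and put $y=(\xi/t_*,\eta)$. While $\|y\|\le1$, \eqref{eq:rel} and \eqref{eq:sys} give
\[
\dot y=\big(\eta/t_*,\ m_1v_1+m_2v_2\big)+O(\|y\|).
\]
Each $m_j$ has integral one. For small $y(0)$ and $v$, Gronwall's inequality therefore yields
\begin{equation}\label{eq:ybound}
\sup_{[0,t_*]}\|y\|\le C(\|y(0)\|+\|v\|).
\end{equation}
Integrating the second component of $\dot y$ and then the first, we obtain
\begin{gather*}
y(t_*)=Bv+O\big(\|y(0)\|+t_*\|v\|\big),\\
Bv=(\chi_1v_1+\chi_2v_2,\ v_1+v_2),
\end{gather*}
where $\chi_j=\int_0^{t_*}(1-t/t_*)m_j\,dt$. The constants here and in \eqref{eq:ybound} are independent of $t_*\le1$, of $N$, and of the switching times. Since $\chi_1\in[2/3,1]$ and $\chi_2\in[0,1/3]$, the norm of $B^{-1}$ is bounded by an absolute constant. We now fix $t_*$ so small that
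\[
\|v-B^{-1}y(t_*)\|\le\tfrac12\|v\|+C_4\|y(0)\|.
\]
The continuous map $v\mapsto v-B^{-1}y(t_*)$ sends the closed ball of radius $2C_4\|y(0)\|$ into itself. By Brouwer's fixed point theorem, some $v$ in this ball gives $y(t_*)=0$.

Suppose that $d(\tilde x_0,x_0)\le c/N$ with $c$ small. Then this $v$ satisfies $\|Jv_j\|\le c_1/N$, and \eqref{eq:ybound} gives $\|\xi\|\le b/2$ and $\|\eta\|\le\omega_*$. The perturbed motion thus has $\beta\ge0$, $\|\tilde\tau\|\le\tau_{\max}$, and
\[
\|\tilde\tau+k_d(\omega+\eta)\|\le\tau_{\max}+2k_d\omega_*\le\varrho .
\]
It is admissible and ends at $x(t_*)\in\cK$. Therefore $\tilde x_0\in\cK$, which proves \eqref{eq:claim}.

It remains to find states of small depth in $Z$. For $(R,e)$ in an open neighborhood of $(R_1,\omega_1/\|\omega_1\|)$ in $SO(3)\times\mathbb S^2$, the segment $\{(R,se):0\le s\le\|\omega_1\|\}$ lies in $Z$ and ends outside $\cK$. Since $\cL\subset\cK$, there is $\delta_0>0$ such that $\dep(R,0)\ge2\delta_0$ whenever $\beta(R)\ge b$. The function $s\mapsto\dep(R,se)$ is $1$-Lipschitz and vanishes at the end of the segment. It thus attains each $\delta\in(0,\delta_0]$, and \eqref{eq:claim} gives (i).

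The same function takes values in $(0,\delta)$ on a set of length at least $\delta$, on which $s\ge\delta_0$. Integration in polar coordinates yields
\[
\vol\{x\in Z:0<\dep(x)<\delta\}\ge c\,\delta .
\]
A signal as in (ii) has at most $t_*/T_s+1\le2/T_s$ pieces on $[0,t_*]$. Taking $\delta$ to be a sufficiently small fixed multiple of $T_s$ and applying \eqref{eq:claim} proves (ii).
\end{proof}

\section{NUMERICAL EXAMPLE}
The following comparison is a hand calculation; no simulation is reported. We use the data of \cite{source} in SI units: $J=\mathrm{diag}(1,2,3)$, $k_p=5$, $k_d=1$, $\tau_{\max}=2.5$, and one cone with $a_{b,1}=e_3$, $a_{c,1}\approx[-0.791\ \,0.061\ {-0.609}]^\T$, and $\theta_1=160^\circ$. Both assumptions hold with $w=0$. We have $\Omega=7.5$ and $\beta(I_3)\approx32.5^\circ$.

Consider the spinning states $x_0=(I_3,se_3)$. At rest, an attitude error slightly above $30^\circ$ makes \eqref{eq:pd} exceed the torque limit. Every threshold whose sublevel set respects this limit therefore satisfies $\Gamma\le5(1-\cos30^\circ)<0.67$. The energy hypothesis of \cite[Theorem 1]{source} reads $3s^2/2\le\Gamma$ and requires $|s|<0.67$~rad/s.

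In contrast, the torque $\tau=-\omega/3$ leaves the sensor axis fixed and gives $\|\tau\|\le|s|/3$ and $\|\tau+k_d\omega\|\le2|s|/3$. Hence $x_0\in\cK$ exactly when $|s|\le7.5$. For $|s|<7.5$, this motion has a uniform positive margin. The same feedback dissipates kinetic energy exponentially from every state, so by continuous dependence it remains admissible from nearby states. Thus $\dep(x_0)>0$, and Theorem~\ref{thm:main} covers each spin rate below $7.5$~rad/s for sufficiently small $T_s$. This range is more than eleven times larger, and no governor for this inner loop can handle $|s|>7.5$.

\section{CONCLUSIONS}
Under Assumptions~\ref{as:cone} and~\ref{as:gain}, a periodic governor with held commands stabilizes the attitude safely from all viable states except a set of volume $O(T_s)$. For a fixed target, it uses $O(1/\delta)$ commands from depth $\delta\ge C_*T_s$. Among piecewise constant commands for this inner loop, the first order is optimal and the second is optimal in the worst case. The price is offline: a uniform grid has order $T_s^{-12}$ points, which is impractical for small $T_s$. Compressing the table and treating model uncertainty remain open.

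\begin{thebibliography}{99}
\bibitem{kalabic} U. V. Kalabi\'c, R. Gupta, S. Di Cairano, A. M. Bloch, and I. V. Kolmanovsky, ``MPC on manifolds with an application to the control of spacecraft attitude on SO(3),'' \emph{Automatica}, vol. 76, pp. 293--300, 2017.
\bibitem{garone} E. Garone and M. M. Nicotra, ``Explicit reference governor for constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 5, pp. 1379--1384, 2016.
\bibitem{nicotra} M. M. Nicotra, D. Liao-McPherson, L. Burlion, and I. V. Kolmanovsky, ``Spacecraft attitude control with nonconvex constraints: An explicit reference governor approach,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 8, pp. 3677--3684, 2020.
\bibitem{nakano23} S. Nakano, T. W. Nguyen, E. Garone, T. Ibuki, and M. Sampei, ``Explicit reference governor on SO(3) for torque and pointing constraint management,'' \emph{Automatica}, vol. 155, 111103, 2023.
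\bibitem{weiss} A. Weiss, F. Leve, M. Baldwin, J. R. Forbes, and I. Kolmanovsky, ``Spacecraft constrained attitude control using positively invariant constraint admissible sets on $SO(3)\times\R^3$,'' in \emph{Proc. American Control Conf.}, 2014, pp. 4955--4960.
\bibitem{ong} P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, ``SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints,'' arXiv:2604.03536, 2026.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{source} S. Nakano, M. Suzuki, M. Ohashi, N. Chikami, and S. Otabe, ``Periodic event-triggered explicit reference governor for constrained attitude control on SO(3),'' arXiv:2604.04041, 2026.
\bibitem{hollerbach} J. M. Hollerbach, ``Dynamic scaling of manipulator trajectories,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 106, no. 1, pp. 102--106, 1984.
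\bibitem{vboc} A. La Rocca, M. Saveriano, and A. Del Prete, ``VBOC: Learning the viability boundary of a robot manipulator using optimal control,'' arXiv:2305.07535, 2023.
\bibitem{saintpierre} P. Saint-Pierre, ``Approximation of the viability kernel,'' \emph{Appl. Math. Optim.}, vol. 29, pp. 187--209, 1994.
\bibitem{reissig} G. Reissig, A. Weber, and M. Rungger, ``Feedback refinement relations for the synthesis of symbolic controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, pp. 1781--1796, 2017.
\bibitem{kaynama} S. Kaynama, J. H. Gillula, and C. J. Tomlin, ``A sampling-based approach to scalable constraint satisfaction in linear sampled-data systems---Part I: Computation,'' arXiv:1405.2363, 2014.
\bibitem{anta} A. Anta and P. Tabuada, ``To sample or not to sample: Self-triggered control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 9, pp. 2030--2042, 2010.
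\bibitem{liliu} Y. Li and J. Liu, ``Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications,'' arXiv:1802.09082, 2018.
\bibitem{momani} M. A. Momani and M. Hosseinzadeh, ``Discrete-time implementation of explicit reference governor,'' arXiv:2405.20549, 2024.
\end{thebibliography}

\end{document}
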